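\documentclass{amsart}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{aspth}{Assumption H}
\newtheorem*{aspta}{Assumption A}
\numberwithin{equation}{section}

\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Ps}{\mathbf{P}^\star}
\newcommand{\Es}{\mathbf{E}^\star}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp likelihood fluctuations and exact minimal penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

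\begin{abstract}
An i.i.d.\ sample is drawn from a density in an increasing sequence of
models, the $q$th of which has local dimension $\eta(q)$ and local radius
$K(n)$ in the sense of Hellinger bracketing entropy. Gassiat and van
Handel bounded the likelihood ratio statistic, almost surely and for all
orders at once, by an unspecified multiple of
$\eta(q)\{\log K(2n)\vee\log\log n\}$. Under the same hypothesis, we
replace this product by the sum $\log\log n+\eta(q)\log K(2n)$, with
constant one. The lower order terms are given by an integral test that
cannot be improved. It follows that penalties of the minimal order
$\log\log n$ can be used without knowledge of the true density and without
a bound on the order. For location mixtures with a bounded open convex
parameter set in $\mathbb{R}^d$, a nondecreasing penalty $\omega(n)=o(n)$
per component is strongly consistent if and only if
$\sum_n n^{-1}\omega(n)^{(d+1)/2}e^{-\omega(n)}<\infty$.
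\end{abstract}

\maketitle

\section{Introduction}

Suppose that independent observations $X_1,X_2,\ldots$ have a common
density $f^\star$, which is known only to belong to the union of models
$\M_1\subseteq\M_2\subseteq\cdots$. One would like to recover the index
$q^\star$ of the first model that contains $f^\star$. The standard
procedure is to charge each model a penalty and to select
\begin{equation}\label{eq:estimator}
 \hat q_n=\argmax_{q\ge1}\Big\{\sup_{f\in\M_q^n}\ell_n(f)-\pen(n,q)\Big\}.
\end{equation}
Here $\ell_n$ is the log-likelihood, and the sieve $\M_q^n\uparrow\M_q$
may be taken constant when the model is compact. Any excess in the penalty
makes it harder to detect structure that is really present. It is
therefore natural to look for the smallest penalties under which
$\hat q_n\to q^\star$ almost surely.

For autoregressions of bounded order, Hannan and Quinn \cite{HQ79} showed
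that this question is governed by the law of the iterated logarithm.
Consistency results for other models, including mixtures, can be found in
\cite{Nis88,Ker00,Cha06}. Without a bound on the order, infinitely many
likelihood ratios must be controlled together. This was done for Markov
chains in \cite{CS00} (see also \cite{Han11}), and for general i.i.d.\
models by Gassiat and van Handel \cite{GvH13}. Their main theorem assumes
that the Hellinger ball of radius $\eps$ around $f^\star$ in $\M_q^n$ is
covered by $(K(n)\eps/\delta)^{\eta(q)}$ brackets of width $\delta$. It
asserts that almost surely, for large $n$ and all $q\ge q^\star$,
\begin{equation}\label{eq:old}
 \sup_{f\in\M_q^n}\ell_n(f)-\sup_{f\in\M_{q^\star}^n}\ell_n(f)
 \le C\,\eta(q)\,\{\log K(2n)\vee\log\log n\}.
\end{equation}
Together with a lower bound, this identifies $\log\log n$ as the order of
magnitude of the minimal penalty in compact models. Recent work on order
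estimation \cite{GN26,Men26} continues to take it as the reference result.

The bound \eqref{eq:old} does not locate the boundary between consistent
and inconsistent penalties. Its constant is unspecified, and it is pointed
out in \cite[section 3.1]{GvH13} that a penalty of exact order
$\log\log n$ might not be implementable, as the critical constant could
depend on $f^\star$. Nor is it clear that dimension and time should
interact through a product. Indeed, for one fixed model that satisfies
additional Donsker and envelope conditions, \cite[Theorem 2.6]{GvH13}
shows that the coefficient of $\log\log n$ is at most one, whatever the
dimension.

We resolve these questions under the very hypothesis that leads to
\eqref{eq:old}. Our main result implies that the right-hand side of
\eqref{eq:old} may be replaced by
\begin{equation}\label{eq:new}
 (1+\gamma)\{\log\log n+\eta(q)\log K(2n)\}+C_\gamma\,\eta(q)
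\end{equation}
for any $\gamma>0$. The iterated logarithm is thus paid once, and not once
per dimension, even when all orders are considered together. The result
itself is more precise than \eqref{eq:new}. It is an integral test of the
kind known for random walks from the work of Kolmogorov, Erd\H{o}s and
Feller \cite{Erd42,Fel43}, and we show that the test is exact. As an
application we obtain a necessary and sufficient condition on the penalty
per component for location mixtures. For example, $q\log\log n$ is
inconsistent, and $q\{\log\log n+c\log\log\log n\}$ is consistent
precisely when $c>(d+3)/2$.

The proof of \eqref{eq:old} rests on empirical process inequalities of the
type developed in \cite{WS95,vdG00}, whose tails have the form $e^{-x/C}$.
We need instead the tail $x^{p/2}e^{-x}$ of a regular $p$-dimensional
model, without assuming regularity. Estimates of this precision are known
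for exponential families \cite{Lai88,Mai17}, and for suprema of Gaussian
and bounded empirical processes \cite{Tal94}. Our starting point is the
Shtarkov integral \cite{Sht87}. Coding arguments of this kind have long
been used in order estimation \cite{Kie93,GB03}, where they lead to
penalties of order $\log n$. We apply them only to Hellinger balls around
$f^\star$. The main step is a chaining bound for the Shtarkov integral in
which the entropy appears with coefficient exactly one. Earlier entropy
bounds for this integral either require boundedness or uniform
approximation of the log-densities \cite{OH99,CL01,GM19}, or lose constant
and logarithmic factors \cite{JPR25}.

Section \ref{sec:pathwise} contains the upper and lower bounds on the
likelihood ratio. Section \ref{sec:consist} applies them to order
estimation, first in general and then for mixtures. The appendices contain
the proofs.

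\section{Pathwise fluctuations of the likelihood ratio}
\label{sec:pathwise}

\subsection{Setting and notation}

All densities are probability densities on a measure space
$(E,\mathcal{E},\mu)$. Under $\Ps$, the variables $X_k$ are i.i.d.\ with
density $f^\star>0$; other densities are allowed to vanish. The classes
$\M_q^n$ increase in both indices, and $\M_q=\bigcup_n\M_q^n$. We assume
that $f^\star$ belongs to $\M_{q^\star}$ but not to the $L^1(\mu)$-closure
of $\M_{q^\star-1}$, where $\M_0=\varnothing$. For a density $f$ and a
class $\F$ of densities, put
$$
 L_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f^\star(X_i)},\qquad
 \Lambda_n(\F)=\sup_{f\in\F}\log L_n(f).
$$
The statistic on the left of \eqref{eq:old} is
$$
 \Delta_n(q)=\Lambda_n(\M_q^n)-\Lambda_n(\M_{q^\star}^n).
$$
For large $n$ we have $f^\star\in\M_{q^\star}^n$, and then
$\Delta_n(q)\le\Lambda_n(\M_q^n)$. Following \cite{GvH13}, we read
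uncountable suprema as essential suprema.

We write $\|\cdot\|_r$ for the norm of $L^r(f^\star d\mu)$, and
$h(f,g)^2=\int(\sqrt f-\sqrt g)^2d\mu$. A bracket of width $\delta$ is a
set $\{g:l\le g\le u\}$ with $\|u-l\|_2\le\delta$. For $k\ge3$, the symbol
$\log_k$ denotes the $k$-fold iterated logarithm.

\begin{defn}
Let $K,p\ge1$. A class $\F$ is \emph{of type $(K,p)$} if, for all
$0<\delta\le\eps$, the set
$\{\sqrt{f/f^\star}:f\in\F,\ h(f,f^\star)\le\eps\}$ is covered by at most
$(K\eps/\delta)^p$ brackets of width $\delta$.
\end{defn}

The following is the hypothesis of \cite[Theorem 2.3]{GvH13}.

\begin{aspth}
There are nondecreasing functions $K(n)\ge1$ and $\eta(q)\ge q$ such that,
for all large $n$, the class $\M_q^n$ is of type $(K(n),\eta(q))$ for
every $q\ge q^\star$.
\end{aspth}

\subsection{Upper bound}

Define
$$
 \Psi_p(K,x)=\Big(\frac{K^2x}{p}\Big)^{p/2}e^{-x}.
$$
Our main result is the following.

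\begin{thm}\label{thm:main}
There is a universal constant $C$ such that the following hold under
Assumption H.
\begin{enumerate}
\item Let $\gamma>0$. Then $\Ps$-a.s., for all large $n$ and
simultaneously for all $q\ge q^\star$, we have
$\Lambda_n(\M_q^n)\le b_\gamma(n,q)$, where
\begin{multline*}
 b_\gamma(n,q)=\log\log n+(1+\gamma)\log_3n\\
 +\eta(q)\Big\{\log K(2n)+\frac12\log\Big(1+\log K(2n)
 +\frac{\log\log n}{\eta(q)}\Big)+C\Big\}.
\end{multline*}
\item Let $Q$ be a set of integers $q\ge q^\star$, and let
$x(n,q)\ge\eta(q)$ be nondecreasing in $n$. If for some $j_0$
$$
 \sum_{j\ge j_0}\sum_{q\in Q}
 \Psi_{\eta(q)}\big(CK(2^{j+1}),x(2^j,q)\big)<\infty,
$$
then $\Ps$-a.s., for all large $n$ and simultaneously for all $q\in Q$, we
have $\Lambda_n(\M_q^n)<x(n,q)$.
\end{enumerate}
\end{thm}

Since $\log(1+z)\le\gamma z+C_\gamma$ for $z\ge0$, the bound announced in
the introduction follows at once.

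\begin{cor}\label{cor:main}
Suppose Assumption H holds, and let $\gamma>0$. Then $\Ps$-a.s., for all
large $n$ and all $q\ge q^\star$,
$$
 \Delta_n(q)\le b_\gamma(n,q)\le
 (1+\gamma)\{\log\log n+\eta(q)\log K(2n)\}+C_\gamma\,\eta(q),
$$
where $C_\gamma$ depends only on $\gamma$.
\end{cor}

Theorem \ref{thm:main} is derived from an inequality that holds at every
sample size.

\begin{thm}\label{thm:dev}
There is a universal constant $C$ such that, for every class $\F$ of type
$(K,p)$, every $n\ge1$ and every $x\ge p$,
$$
 \Ps\Big[\max_{n\le k\le2n}\Lambda_k(\F)\ge x\Big]\le\Psi_p(CK,x).
$$
\end{thm}

By comparison, \cite[Theorem A.1]{GvH13} bounds the same probability by
$Ce^{-x/C}$ for $x\ge Cp(1+\log K)$. Theorems \ref{thm:main} and
\ref{thm:dev} are proved in Appendix \ref{app:upper}.

\subsection{Lower bound}

We give two converses. The first concerns a given model, and shows that
the integral test is exact as soon as the exponent $p$ is the actual
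dimension of the model near $f^\star$. No differentiability is needed to
express this.

\begin{defn}
Let $p\ge1$ be an integer. A class $\F$ \emph{contains $p$-cubes} if there
are $a,\alpha>0$ such that, for every small enough $\eps>0$, one can find
$(f_z)_{z\in[0,1]^p}\subseteq\F$ with
$$
 h(f_z,f^\star)\ge a\eps,\qquad h(f_z,f_{z'})\ge a\eps|z-z'|,\qquad
 \big\|\sqrt{f_z/f^\star}-1\big\|_{2+\alpha}\le\eps.
$$
\end{defn}

\begin{thm}\label{thm:lower}
Let $x(n)>0$ be nondecreasing, and consider the series
\begin{equation}\label{eq:series}
 \sum_n\frac{x(n)^{p/2}e^{-x(n)}}{n}.
\end{equation}
\begin{enumerate}
\item If $\F$ is of type $(K,p)$ and \eqref{eq:series} converges, then
$\Lambda_n(\F)-x(n)\to-\infty$ $\Ps$-a.s.
\item If $\F$ contains $p$-cubes and \eqref{eq:series} diverges, then
$\limsup_n\{\Lambda_n(\F)-x(n)\}=+\infty$ $\Ps$-a.s.
\end{enumerate}
\end{thm}

The second converse shows that the dependence on $K$ and $p$ is the best
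that the entropy hypothesis allows. In its statement the space $E$ and the
density $f^\star$ are part of the construction.

\begin{thm}\label{thm:sharp}
Let $p\ge1$ be an integer.
\begin{enumerate}
\item There is a universal constant $c>0$ such that, whenever $K\ge100$
and $p/c\le x\le cn$, some class $\F$ of type $(K,p)$ satisfies
$$
 \Ps\Big[\max_{n\le k\le2n}\Lambda_k(\F)\ge x\Big]
 \ge\min\big\{\tfrac12,\Psi_p(cK,x)\big\}.
$$
\item Let $K(n)\ge100$ and $x(n)\to\infty$ be nondecreasing, with
$K(2n)=O(K(n))$ and $x(2n)\le\sqrt2\,x(n)$ for large $n$. If
\begin{equation}\label{eq:seriesK}
 \sum_n\frac{K(n)^p\,x(n)^{p/2}e^{-x(n)}}{n}
\end{equation}
diverges, then there are increasing classes $\F^n\ni f^\star$ of type
$(K(n),p)$ such that $\Lambda_n(\F^n)\ge x(n)$ infinitely often
$\Ps$-a.s. If \eqref{eq:seriesK} converges, there are no such classes.
\end{enumerate}
\end{thm}

The proofs of Theorems \ref{thm:lower} and \ref{thm:sharp} are in Appendix
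\ref{app:lower}.

\begin{rem}\label{rem:sharp}
Let $K(n)$ be as in part (2), and let $\eta(2)=p$. Then
$\M_1^n=\{f^\star\}$ and $\M_q^n=\F^n$ for $q\ge2$ define a family that
satisfies Assumption H, with $\Delta_n(2)=\Lambda_n(\F^n)$. For
$x(n)=b_0(n,2)+1$, the terms of \eqref{eq:seriesK} are of order
$1/(n\log n\log\log n)$. Hence Theorem \ref{thm:main}(1) becomes false for
$\gamma=0$, whatever the value of $C$. In particular, none of the
unbounded terms of $b_\gamma$ can be given a smaller leading coefficient.
\end{rem}

\section{Strong consistency of order estimators}
\label{sec:consist}

We now turn to the estimator \eqref{eq:estimator}, in which no order is
excluded. A penalty will be called \emph{consistent} if, $\Ps$-a.s.,
$q^\star$ is the unique maximizer in \eqref{eq:estimator} for all large
$n$.

\subsection{Consistency and exact minimal penalties}

\begin{thm}\label{thm:consist}
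Suppose that Assumption H holds with $\log K(n)=o(n)$, and that
$\pen(n,q)=o(n)$ for each $q\le q^\star$. If there is $\gamma>0$ such that
$$
 \pen(n,q)-\pen(n,q^\star)>b_\gamma(n,q)
$$
for all large $n$ and all $q>q^\star$, then the penalty is consistent.
\end{thm}

In \cite[Theorem 3.1]{GvH13}, the same difference is required to be of
larger order than $\eta(q)\{\log K(2n)\vee\log\log n\}$. The weaker
requirement admits explicit penalties.

\begin{cor}\label{cor:consist}
Suppose that Assumption H holds, and let $c>1$.
\begin{enumerate}
\item If $K$ is bounded and $\eta$ is strictly increasing, then
$$
 \pen(n,q)=c\,q\log\log n+\eta(q)\,\varpi(n)
$$
is consistent whenever $\varpi(n)\to\infty$ and $\varpi(n)=o(n)$. The
penalty $c\,\eta(q)\log\log n$ is also consistent if $\eta$ is integer
valued, and so is $c\,q\log\log n$ if $\eta(q)=O(q)$.
\item If $K(n)\to\infty$ and $\log K(n)=o(n)$, then
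$$
 \pen(n,q)=c\sum_{r=1}^q\{\log\log n+\eta(r)\log K(2n)\}
$$
is consistent.
\end{enumerate}
With $c=1$, both displayed penalties can fail to be consistent.
\end{cor}

These results are proved in Appendix \ref{app:consist}. The penalties in
part (1) depend on the problem only through $\eta$. This removes the
obstacle raised in \cite{GvH13}: every $c>1$ works, whatever $f^\star$ and
$K$ may be. Moreover, $\varpi$ can diverge as slowly as one likes, so the
dimension need not be multiplied by $\log\log n$.

\subsection{Location mixtures}

Let $\mu$ be Lebesgue measure on $\mathbb{R}^d$, let $f_0>0$ be a density,
and put $f_\theta=f_0(\,\cdot-\theta)$. We fix a bounded open convex set
$\Theta\subset\mathbb{R}^d$ and take
$$
 \M_q^n=\M_q=\Big\{\sum_{i=1}^q\pi_if_{\theta_i}:
 \pi_i\ge0,\ \sum_{i=1}^q\pi_i=1,\ \theta_i\in\Theta\Big\}.
$$
The true density is
$f^\star=\sum_{i=1}^{q^\star}\pi_i^\star f_{\theta_i^\star}$, with positive
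weights and distinct atoms in $\Theta$. Set
$H_k=\sup_{\theta\in\Theta}\max_{|\beta|=k}
|\partial_\theta^\beta f_\theta|/f^\star$. We use the smoothness condition
of \cite{GvH13,GvH14}, which holds in particular for Gaussian $f_0$.

\begin{aspta}
The density $f_0$ is $C^3$, and it tends to zero at infinity together with
its first derivatives. Moreover $H_0,H_1,H_2\in L^4(f^\star d\mu)$ and
$H_3\in L^2(f^\star d\mu)$.
\end{aspta}

We rely on the following entropy estimate.

\begin{thm}[{\cite[Theorem 3.3]{GvH14}}]\label{thm:geo}
Under Assumption A, there is a constant $K$, independent of $q$, such that
$\M_q$ is of type $(K,10(d+1)q+1)$ for all $q\ge q^\star$.
\end{thm}

According to \cite[Proposition 3.6]{GvH13}, the penalty $q\,\omega(n)$ is
consistent if $\log\log n\ll\omega(n)\ll n$, and is inconsistent if
$\omega(n)$ is a small enough multiple of $\log\log n$. The next theorem
closes the gap between these statements.

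\begin{thm}\label{thm:mix}
Suppose that Assumption A holds. Let $\pen(n,q)=q\,\omega(n)$, where
$\omega(n)>0$ is nondecreasing and $\omega(n)=o(n)$. If
\begin{equation}\label{eq:mixseries}
 \sum_n\frac{\omega(n)^{(d+1)/2}e^{-\omega(n)}}{n}
\end{equation}
converges, then $\hat q_n\to q^\star$ $\Ps$-a.s. If it diverges, then
$\hat q_n\ne q^\star$ infinitely often $\Ps$-a.s.
\end{thm}

The criterion involves none of $f_0$, $\Theta$, $q^\star$ or $f^\star$.
For instance,
$$
 \omega(n)=\log\log n+\frac{d+3}{2}\log_3n+c\log_4n
$$
gives a consistent penalty if and only if $c>1$. The exponent $d+1$ is the
number of parameters in one superfluous component. The much larger
exponent in Theorem \ref{thm:geo} does no harm, because in Corollary
\ref{cor:main} it does not multiply $\log\log n$. Theorem \ref{thm:mix} is
proved in Appendix \ref{app:mix}.

\appendix

\section{Proof of Theorem \ref{thm:main}}
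\label{app:upper}

In this appendix and the next, we replace $\mu$ by $f^\star d\mu$ and each
$f$ by $f/f^\star$. Thus $\mu$ is a probability measure and $f^\star=1$.
An essential supremum is attained on a countable subclass, so for upper
bounds we may assume that all classes are countable. In this appendix $C$
is a universal constant that may change from line to line.

The key estimate concerns the Shtarkov integral $\Es\sup_fL_n(f)$. As in
Ossiander's chaining argument \cite{Oss87}, we treat separately the points
at which a bracket is wide. Unlike in that argument, we cannot intersect
brackets from different levels, since this would replace $N$ below by a
power of $N$. Instead, the observations that fall where a bracket is wide
will select its predecessor in the chain.

\begin{prop}\label{prop:shtarkov}
Let $N,p\ge1$ and $\delta>0$. Suppose that for every integer $j\ge0$ the
set $\{\sqrt f:f\in\F\}$ is covered by at most $N2^{jp}$ brackets of width
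$2^{-j}\delta$. Then
$$
 \Es\sup_{f\in\F}L_n(f)\le N\,e^{C(p+n\delta^2)}\qquad\text{for all }n\ge1.
$$
\end{prop}

\begin{proof}
By monotone convergence we may assume that $\F$ is finite.

\textbf{Step 1} (\emph{approximation}). Let $a_j=2^{-j}$. At each level
$j$, partition $\F$ into at most $N2^{jp}$ nonempty cells $b$, such that
$0\le l_b\le\sqrt f\le u_b$ for $f\in b$ and $\|u_b-l_b\|_2\le a_j\delta$.
The partitions need not be nested. Fix $f_b\in b$ and put
$$
 D_b=\{u_b>(1+a_j)l_b\}.
$$
On $D_b$ we have $u_b\le2(u_b-l_b)/a_j$. Therefore
\begin{equation}\label{eq:wide}
 \int_{D_b}u_b^2\,d\mu\le4\delta^2,\qquad
 \int_{D_b}(u_b^2-l_b^2)\,d\mu\le4a_j\delta^2.
\end{equation}
For $f$ in the cell $b$ of level $j$, define
$f^{(j)}=f\one_{D_b}+f_b\one_{D_b^c}$. Then
\begin{gather}
 (1+a_j)^{-2}f\le f^{(j)}\le(1+a_j)^2f,\label{eq:ratio}\\
 \Big|\int f^{(j)}d\mu-1\Big|\le4a_j\delta^2,\qquad
 \big\|\sqrt{f^{(j)}}-\sqrt f\big\|_2\le a_j\delta.\label{eq:close}
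\end{gather}
Let $Y_j=\max_{f\in\F}\prod_{i\le n}f^{(j)}(X_i)$. By \eqref{eq:ratio},
$\max_fL_n(f)\le(1+a_j)^{2n}Y_j$, so it is enough to bound $\Es Y_j$
uniformly in $j$. At level zero, $f^{(0)}\le u_b^2\one_{D_b}+f_b$ for
$f\in b$, and hence
\begin{equation}\label{eq:level0}
 \Es Y_0\le N(1+4\delta^2)^n.
\end{equation}

\textbf{Step 2} (\emph{one link}). Fix $j\ge1$ and let $\lambda=2^j$. Put
$r_f=f^{(j)}/f^{(j-1)}$ where $f>0$, and $r_f=1$ elsewhere. By
\eqref{eq:ratio}, $|\log r_f|\le6/\lambda$. The function
$z\mapsto z^{-2\lambda}+\lambda(z^2-1)$ has value one and derivative zero
at $z=1$, and its second derivative is at most $C\lambda^2$ when
$|\log z|\le3/\lambda$. On this range, then,
$$
 z^{-2\lambda}\le1+\lambda(1-z^2)+C\lambda^2(z-1)^2.
$$
Take $z=r_f^{-1/2}$, multiply by $f^{(j)}$ and integrate. Using
\eqref{eq:close}, we get
\begin{equation}\label{eq:link}
\begin{split}
 \int f^{(j)}r_f^\lambda\,d\mu
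 &\le\int f^{(j)}d\mu+\lambda\int(f^{(j)}-f^{(j-1)})\,d\mu
 +C\lambda^2\big\|\sqrt{f^{(j)}}-\sqrt{f^{(j-1)}}\big\|_2^2\\
 &\le1+C\delta^2.
\end{split}
\end{equation}

\textbf{Step 3} (\emph{choice of the predecessor}). For a cell $b$ of
level $j$, let $I=\{i\le n:X_i\in D_b\}$. Let $\hat f$ be the first
element of $b$, in a fixed enumeration, that maximizes
$\prod_{i\in I}f(X_i)$. All the functions $f^{(j)}$, $f\in b$, agree off
$D_b$. So $\hat f$ also maximizes $\prod_{i\le n}f^{(j)}(X_i)$ over $b$.
Define
$$
 Z_b=\prod_{i=1}^n\hat f^{(j)}(X_i)\,r_{\hat f}(X_i)^\lambda.
$$
To integrate $Z_b$, fix the set $I$ and the values $(X_i)_{i\in I}$. This
fixes $\hat f$. By \eqref{eq:link}, integrating each of the other
variables over $D_b^c$ contributes a factor of at most $1+C\delta^2$. Each
factor with $i\in I$ is at most $e^6u_b(X_i)^2$, whose integral over $D_b$
is at most $4e^6\delta^2$ by \eqref{eq:wide}. Summing over $I$ gives
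\begin{equation}\label{eq:Zb}
 \Es Z_b\le(1+C\delta^2+4e^6\delta^2)^n.
\end{equation}

\textbf{Step 4} (\emph{recursion}). Let $\eps_j=2jp\,2^{-j}$. If
$\prod_ir_{\hat f}(X_i)\le e^{\eps_j}$, then
$\prod_i\hat f^{(j)}(X_i)\le e^{\eps_j}Y_{j-1}$. Otherwise
$\prod_i\hat f^{(j)}(X_i)\le e^{-\lambda\eps_j}Z_b$. Consequently
$Y_j\le e^{\eps_j}Y_{j-1}+e^{-2jp}\sum_bZ_b$, and \eqref{eq:Zb} yields
$$
 \Es Y_j\le e^{\eps_j}\,\Es Y_{j-1}+N(2/e^2)^{jp}e^{Cn\delta^2}.
$$
We have $\sum_{j\ge1}\eps_j=4p$ and $\sum_{j\ge1}(2/e^2)^{jp}\le1$. With
\eqref{eq:level0}, this gives $\Es Y_j\le2Ne^{4p+Cn\delta^2}$ for all $j$.
\end{proof}

We next apply this estimate to a Hellinger shell. Moving $f$ halfway
towards $f^\star$ is a familiar device \cite[chapter 4]{vdG00}; here we
average the square roots.

\begin{lem}\label{lem:shell}
Let $\F$ be of type $(K,p)$, let $\eps\ge\sqrt{p/n}$ and $\rho\ge0$, and
put $\mathcal{G}=\{f\in\F:\rho\le h(f,f^\star)\le\eps\}$. For every
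$y\in\mathbb{R}$,
$$
 \Ps\Big[\max_{n\le k\le2n}\Lambda_k(\mathcal{G})\ge y\Big]
 \le\big(CK\eps\sqrt{n/p}\big)^p
 \min\big\{e^{-y},\,e^{-y/2-n\rho^2/4}\big\}.
$$
\end{lem}

\begin{proof}
Apply Proposition \ref{prop:shtarkov} at sample size $2n$, with
$\delta=\sqrt{p/n}$ and $N=(K\eps/\delta)^p$. It gives
$\Es\sup_{\mathcal{G}}L_{2n}(f)\le(CK\eps\sqrt{n/p})^p$. Each $L_k(f)$ is
a martingale, so $\sup_{\mathcal{G}}L_k(f)$ is a submartingale. Doob's
inequality proves the first bound.

For the second, write $h=h(f,f^\star)$ and
$\tilde f=(1+\sqrt f)^2/(4-h^2)$. This is a probability density, and
$\tilde f\ge\sqrt f/(1-h^2/4)$. Thus for $f\in\mathcal{G}$ and $k\ge n$,
$$
 \log L_k(\tilde f)\ge\tfrac12\log L_k(f)+n\rho^2/4.
$$
Suppose that $0\le l\le\sqrt f\le u$, and set $A=\|1+l\|_2\ge1$ and
$B=\|1+u\|_2$. Then $(1+l)/B\le\sqrt{\tilde f}\le(1+u)/A$, and the width
of this bracket is at most
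$$
 \|u-l\|_2/A+(B-A)/B\le2\|u-l\|_2.
$$
So Proposition \ref{prop:shtarkov} applies to
$\{\tilde f:f\in\mathcal{G}\}$ with the same $N$ and with $2\delta$ in
place of $\delta$. Doob's inequality at the level $e^{y/2+n\rho^2/4}$
finishes the proof.
\end{proof}

For later use, take $\eps=2$ and $y=-n\rho^2/4$. We find that for $n\ge p$
\begin{equation}\label{eq:far}
 \Ps\big[\Lambda_n(\{f\in\F:h(f,f^\star)\ge\rho\})\ge-n\rho^2/4\big]
 \le(CK\sqrt n)^p\,e^{-n\rho^2/8}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:dev}]
Let $\eps_s=2^{s+1}\sqrt{x/n}$. Use the first bound of Lemma
\ref{lem:shell} on the ball of radius $\eps_0$, and the second on each
shell $\eps_{s-1}\le h(f,f^\star)\le\eps_s$, $s\ge1$. As
$n\eps_{s-1}^2/4=4^{s-1}x$, the probability in question is at most
$$
 \big(2CK\sqrt{x/p}\big)^pe^{-x}
 \Big\{1+\sum_{s\ge1}2^{sp}e^{-(4^{s-1}-1)x}\Big\}.
$$
Since $x\ge p\ge1$, the last factor is at most
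$(1+\sum_{s\ge1}2^se^{1-4^{s-1}})^p\le C^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $C_1\ge1$ be the constant of Theorem \ref{thm:dev}. For
$2^j\le n\le2^{j+1}$ we have $\M_q^n\subseteq\M_q^{2^{j+1}}$. Hence for
large $j$, all $q\ge q^\star$ and all $x\ge\eta(q)$,
\begin{equation}\label{eq:block}
 \Ps\Big[\max_{2^j\le n\le2^{j+1}}\Lambda_n(\M_q^n)\ge x\Big]
 \le\Psi_{\eta(q)}(C_1K(2^{j+1}),x).
\end{equation}
Part (2) follows by the Borel--Cantelli lemma.

For part (1), write $p=\eta(q)$ and set
\begin{gather*}
 y_j=\log j+(1+\gamma)\log\log j,\qquad
 a=\log(C_1K(2^{j+1}))+1+y_j/p,\\
 x_{j,q}=p\big(a+\tfrac12\log2a\big).
\end{gather*}
Then $p\le x_{j,q}\le2ap$. At $x=x_{j,q}$, the right side of
\eqref{eq:block} is therefore at most
$e^{-p-y_j}\le e^{-q}j^{-1}(\log j)^{-1-\gamma}$, which is summable in
$(j,q)$. It remains to compare $x_{j,q}$ with $b_\gamma(n,q)$ for
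$2^j\le n\le2^{j+1}$. We have $K(2^{j+1})\le K(2n)$ and, for large $j$,
$$
 y_j\le\log\log n+(1+\gamma)\log_3n+1\le2\log\log n.
$$
Thus $x_{j,q}\le b_\gamma(n,q)$ for a suitable universal $C$.
\end{proof}

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:sharp}}
\label{app:lower}

Both lower bounds use the change of measure at a first passage time that
is standard in sequential analysis \cite{Sie85}. To add up the
contributions of different alternatives, we make the corresponding events
disjoint. Let $\mathbf{P}_f$ be the law under which the $X_k$ are i.i.d.\
with density $f$.

\begin{lem}\label{lem:change}
Let $T$ be a finite set of densities, let $x>0$ and $n<n'$, and put
$\tau_f=\inf\{k:\log L_k(f)\ge x\}$. Suppose that for every $f\in T$
\begin{gather}
 \sum_{g\in T\setminus\{f\}}e^{-nh(f,g)^2/2}\le\tfrac14,\label{eq:sep}\\
 \mathbf{P}_f\big[n<\tau_f\le n',\ \log L_{\tau_f}(f)\le x+1\big]
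 \ge\tfrac34.\label{eq:cross}
\end{gather}
Let $G=\{\max_{n<k\le n'}\Lambda_k(T)\ge x\}$. If
$U\in\sigma(X_1,\ldots,X_n)$ satisfies $\mathbf{P}_f[U]\le\frac14$ for all
$f\in T$, then
$$
 \Ps[G\setminus U]\ge\tfrac14|T|\,e^{-x-1}.
$$
\end{lem}

\begin{proof}
Let $E_f$ be the intersection of $U^c$, the event in \eqref{eq:cross}, and
the event that $f$ is the unique maximizer of $L_n$ on $T$. Markov's
inequality for $(L_n(g)/L_n(f))^{1/2}$ gives
$\mathbf{P}_f[L_n(g)\ge L_n(f)]\le e^{-nh(f,g)^2/2}$. Hence
$\mathbf{P}_f[E_f]\ge\frac14$. The event $E_f$ is determined at time
$\tau_f$, so
$$
 \mathbf{P}_f[E_f]=\Es[L_{\tau_f}(f)\one_{E_f}]\le e^{x+1}\,\Ps[E_f].
$$
Finally, the events $E_f$ are disjoint subsets of $G\setminus U$.
\end{proof}

Below we write $\psi(x)=x^{p/2}e^{-x}$. This function decreases for
$x\ge p/2$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If \eqref{eq:series} converges, then $x(n)\to\infty$, and by monotonicity
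$\sum_j\psi(x(2^j)-B)<\infty$ for every constant $B$, the sum being over
large $j$. Part (1) follows from Theorem \ref{thm:dev} and the
Borel--Cantelli lemma.

We turn to part (2), where constants may depend on $a,\alpha,p$. Adding a
positive constant to $x(n)$ preserves divergence. So we may assume
$x(n)\ge p$, and need only show that $\Lambda_n(\F)\ge x(n)$ infinitely
often.

\textbf{Step 1} (\emph{moments}). Let $f$ belong to the cube at scale
$\eps\le1$, and write $\sqrt f=1+v$. Both $f\log f-f+1$ and $f\log^2f$ are
at most $C(v^2+|v|^{2+\alpha})$, and $f\one_{f>e}\le C|v|^{2+\alpha}$.
Relative entropy dominates $h^2$. Hence $\xi=\log f(X_1)$ satisfies
\begin{equation}\label{eq:moments}
 a^2\eps^2\le\mathbf{E}_f\xi\le C_0\eps^2,\qquad
 \mathbf{E}_f\xi^2\le C_0\eps^2,\qquad
 \mathbf{P}_f[\xi>1]\le C_0\eps^{2+\alpha}.
\end{equation}
Set $\kappa=1/(8C_0)$, fix an integer $R\ge2\vee(2/\kappa a^2)$, and let
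$n_j=R^j$.

\textbf{Step 2} (\emph{thresholds}). Put $x_j=x(n_{j+1})\vee\log j$. We
claim that $\sum_j\psi(x_j)=\infty$. If $x_j=x(n_{j+1})$ for all large
$j$, this follows from the divergence of \eqref{eq:series}. Otherwise
$x_j=\log j$ for infinitely many $j$, and for these
$\sum_{i\le j}\psi(x_i)\ge j\psi(\log j)=(\log j)^{p/2}$. The indices with
$x_j>2\log j$ contribute a finite amount. Thus
\begin{equation}\label{eq:J}
 \sum_{j\in J}\psi(x_j)=\infty,\qquad J=\{j:\log j\le x_j\le2\log j\}.
\end{equation}
From now on the indices $i,j$ are large elements of $J$.

\textbf{Step 3} (\emph{one block}). Define $\eps_j$ by
$n_j\eps_j^2=\kappa x_j$. Let $T_j$ consist of the densities $f_z$ at
scale $\eps_j$, with $z$ on a grid of mesh $M/\sqrt{x_j}$. Then
$|T_j|\asymp x_j^{p/2}$. For $n=n_j$ the sum in \eqref{eq:sep} is at most
$\sum_{m\in\mathbb{Z}^p\setminus\{0\}}e^{-a^2\kappa M^2|m|^2/2}$, and we
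fix $M$ so that this is at most $\frac14$.

Let $f\in T_j$. Under $\mathbf{P}_f$, the random walk $\log L_k(f)$ has
mean at most $x_j/8$ for $k\le n_j$, and mean at least $2x_j$ at
$k=n_{j+1}$. Its variance at $n_{j+1}$ is $O(x_j)$. Also
$n_{j+1}\eps_j^{2+\alpha}\to0$. By Kolmogorov's inequality and
\eqref{eq:moments}, the event
\begin{equation}\label{eq:typical}
 \max_{k\le n_j}\log L_k(f)\le\frac{x_j}4,\quad
 \log L_{n_{j+1}}(f)\ge x_j,\quad
 \max_{k\le n_{j+1}}\log f(X_k)\le1
\end{equation}
has $\mathbf{P}_f$-probability $1-o(1)$, uniformly in $f\in T_j$. This
proves \eqref{eq:cross} with $n'=n_{j+1}$ and $x=x_j$. Let
$$
 G_j=\Big\{\max_{n_j<k\le n_{j+1}}\Lambda_k(T_j)\ge x_j\Big\}.
$$
Doob's inequality, applied to each element of $T_j$, gives
\begin{equation}\label{eq:Gj}
 \Ps[G_j]\le|T_j|e^{-x_j}\le C(\log j)^{p/2}/j.
\end{equation}

\textbf{Step 4} (\emph{infinitely many blocks}). It suffices to show that
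infinitely many $G_j$ occur. This event is invariant under finite
permutations of the observations, so its probability is zero or one by the
Hewitt--Savage law. Suppose it is zero. Choose $j_0$ with
$\Ps[\bigcup_{i\ge j_0}G_i]\le\frac18$, and put
$U_j=\bigcup_{j_0\le i<j}G_i$. This event depends only on
$X_1,\ldots,X_{n_j}$.

Let $f\in T_j$ and $m=j-\lceil j^{1/4}\rceil$. On the first $n_m$
observations, the total variation distance between $\mathbf{P}_f$ and
$\Ps$ is at most $\sqrt{n_m}\,\eps_j=(\kappa x_jR^{m-j})^{1/2}\to0$. Hence
the union of the $G_i$ with $j_0\le i<m$ has $\mathbf{P}_f$-probability at
most $\frac18+o(1)$. For the remaining indices, \eqref{eq:typical} and
\eqref{eq:Gj} give
$$
 \mathbf{P}_f\Big[\bigcup_{m\le i<j}G_i\Big]
 \le o(1)+e^{x_j/4}\sum_{m\le i<j}\Ps[G_i]
 \le o(1)+Cj^{-1/4}(\log j)^{p/2}.
$$
So $\mathbf{P}_f[U_j]\le\frac14$ for large $j$ and all $f\in T_j$. Lemma
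\ref{lem:change} yields $\Ps[G_j\setminus U_j]\ge c\,\psi(x_j)$. The
events $G_j\setminus U_j$ are disjoint, which contradicts \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The constants $c,c_1,c_2,C_2$ in this proof are universal.

\textbf{Step 1} (\emph{a basic model}). Give
$\Omega=\{1,\ldots,p\}\times\{-1,1\}$ the uniform distribution, and let
$g_\theta(i,\sigma)=1+\sigma\theta_i$ for $\theta\in[0,\frac12]^p$. Then
\begin{equation}\label{eq:coins}
 h(g_\theta,g_{\theta'})^2\ge\frac{|\theta-\theta'|^2}{8p},\qquad
 |\sqrt{g_\theta}-\sqrt{g_{\theta'}}|\le\max_i|\theta_i-\theta_i'|.
\end{equation}
Given $p/c\le x\le cn$ with $c$ small, define $\rho$ by $n\rho^2=1.3x$.
The \emph{basic model at scale $\rho$} is
$\{g_\theta:\theta\in[\rho,1.1\rho]^p\}$.

The relative entropy of $g_\theta$ is $(1+O(\rho^2))|\theta|^2/(2p)$.
Under $\mathbf{P}_{g_\theta}$, the mean of $\log L_n(g_\theta)$ therefore
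lies in $[0.65x,0.81x]$. The increments are bounded by $2\rho\le1$, so the
variance at time $2n$ is at most $11x$. Kolmogorov's inequality gives
\eqref{eq:cross} with $n'=2n$ if $c$ is small enough.

Take a maximal $\beta$-separated subset of $[\rho,1.1\rho]^p$, where
$\beta^2=C_2p^2/n$, and let $T$ be the corresponding set of densities. By
comparison of volumes, at most $(2l+3)^p$ of these points lie within
distance $(l+1)\beta$ of any one of them. By \eqref{eq:coins}, the sum in
\eqref{eq:sep} is at most $\sum_{l\ge1}(2l+3)^pe^{-C_2pl^2/16}$, which is
at most $\frac14$ for large $C_2$. The unit ball of $\mathbb{R}^p$ has
volume at most $(2\pi e/p)^{p/2}$, so maximality gives
$|T|\ge(c_1\sqrt{x/p})^p$. Lemma \ref{lem:change} with $U=\varnothing$ now
shows that
\begin{equation}\label{eq:onecopy}
 \Ps\Big[\max_{n<k\le2n}\Lambda_k(T)\ge x\Big]\ge\Psi_p(c_2,x).
\end{equation}

\textbf{Step 2} (\emph{independent copies}). Let $E=\Omega^{\mathbb{N}}$
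with the product measure. Consider finitely many scales with
$\rho_{j+1}\le2^{-1/4}\rho_j$. Let $\F$ consist of $f^\star=1$ and of at
most $M$ copies of the basic model at each scale, where $M\ge1$ and each
copy acts on its own coordinate of $E$. The likelihood ratios of different
copies are independent under $\Ps$.

Fix $\delta\le\eps$ and use \eqref{eq:coins}. The copies with
$\rho_j>3\eps$ lie outside the Hellinger ball of radius $\eps$. Those with
$\rho_j\le\delta/3$ fit in the single bracket $[1-\delta/2,1+\delta/2]$.
Each remaining copy is covered by $(4\rho_j/\delta)^p$ brackets of width
$\delta$, obtained from cubes of side $\delta$. The total is at most
$$
 1+\frac{M(12\eps/\delta)^p}{1-2^{-1/4}}\le M(100\eps/\delta)^p.
$$
Thus $\F$ is of type $(K,p)$ when $M=\lfloor(K/100)^p\rfloor$.

\textbf{Step 3} (\emph{conclusion}). For part (1), use $M$ copies at a
single scale. By \eqref{eq:onecopy} and independence, the crossing
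probability is at least $1-\exp\{-M\Psi_p(c_2,x)\}$. Since
$M\ge\frac12(K/100)^p$, the claim follows.

For part (2), let $x_j=x(2^{j+1})$. For every large $j$, use
$M_j=\lfloor(K(2^j)/100)^p\rfloor$ new copies of the basic model with
$n=2^j$ and $x=x_j$. The condition $x(2n)\le\sqrt2\,x(n)$ ensures that
$x_j\le c2^j$ and $\rho_{j+1}\le2^{-1/4}\rho_j$. Let $\F^n$ consist of
$f^\star$ and the copies with $2^j\le n$. By Step 2, it is of type
$(K(n),p)$. If \eqref{eq:seriesK} diverges, then
$\sum_jM_j\psi(x_j)=\infty$, by monotonicity and $K(2n)=O(K(n))$. By
\eqref{eq:onecopy} and the second Borel--Cantelli lemma,
$\Lambda_n(\F^n)\ge x(n)$ infinitely often.

If \eqref{eq:seriesK} converges, then so does
$\sum_jK(2^{j+1})^p\psi(x(2^j))$. For any increasing classes $\F^n$ of
type $(K(n),p)$, Theorem \ref{thm:dev} applied to $\F^{2^{j+1}}$ then
gives $\Lambda_n(\F^n)<x(n)$ eventually.
\end{proof}

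\section{Proof of Theorem \ref{thm:consist}}
\label{app:consist}

\begin{proof}[Proof of Theorem \ref{thm:consist}]
By Theorem \ref{thm:main}(1), a.s.\ for large $n$ we have
$\Delta_n(q)<\pen(n,q)-\pen(n,q^\star)$ for every $q>q^\star$. This
excludes overestimation.

Suppose $q^\star>1$. Since $\int|f-f^\star|d\mu\le2h(f,f^\star)$, the
number $\rho=\inf\{h(f,f^\star):f\in\M_{q^\star-1}\}$ is positive. Apply
\eqref{eq:far} to $\M_{q^\star}^n$. Its right side is summable because
$\log K(n)=o(n)$. So a.s.\ for large $n$,
\begin{equation}\label{eq:under}
 \max_{q<q^\star}\Delta_n(q)\le\Lambda_n(\M_{q^\star-1}^n)<-n\rho^2/4.
\end{equation}
Penalties of size $o(n)$ cannot make up this deficit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:consist}]
Choose $\gamma>0$ with $1+\gamma<c$, and bound $b_\gamma$ as in Corollary
\ref{cor:main}. In case (1), this gives
$b_\gamma(n,q)\le c\log\log n+C'\eta(q)$. With
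$\kappa=1-\eta(q^\star)/\eta(q^\star+1)>0$, we have for $q>q^\star$
$$
 \pen(n,q)-\pen(n,q^\star)\ge c\log\log n+\kappa\,\eta(q)\varpi(n).
$$
So Theorem \ref{thm:consist} applies. Now fix $1<c'<c$. If $\eta$ is
integer valued, the increments in $q$ of $c\,\eta(q)\log\log n$ dominate
those of $c'q\log\log n+(c-c')\eta(q)\log\log n$, which has the form just
treated. If $\eta(q)\le Aq$, then Assumption H also holds with $Aq$ in
place of $\eta(q)$, and we take $c'$ and $\varpi(n)=(c-c')A^{-1}\log\log n$.

In case (2), the difference of penalties is at least
$c\{\log\log n+\eta(q)\log K(2n)\}$. As $K(n)\to\infty$, this exceeds
$b_\gamma(n,q)$ for large $n$ and all $q>q^\star$.

Finally, let $c=1$ and use the family of Remark \ref{rem:sharp}, with
$p=\eta(2)$. In case (1), take $K=100$, $\varpi(n)=\frac12\log_3n$ and
$x(n)=\log\log n+\frac p2\log_3n+1$. In case (2), take any
$K(n)\to\infty$ allowed in Theorem \ref{thm:sharp}(2), and
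$x(n)=\log\log n+p\log K(2n)+1$. In both cases \eqref{eq:seriesK} diverges
and $x(n)>\pen(n,2)-\pen(n,1)$. So the order $2$ is preferred to
$q^\star=1$ infinitely often.
\end{proof}

\section{Proof of Theorem \ref{thm:mix}}
\label{app:mix}

Corollary \ref{cor:main} will dispose of all orders $q\ge q^\star+2$. The
remaining task is to compare $\Delta_n(q^\star+1)$, up to $o(1)$, with the
likelihood ratios of auxiliary models of dimension $d+1$. The expansion in
normalized scores that we use goes back to \cite{DG99,LS03}, and a
pathwise version with error $o(\log\log n)$ appears in \cite{GvH13}. The
estimate \eqref{eq:coeff} below is a special case of the local geometry
theorem of \cite{GvH14}; for a single extra component it has a short
proof, which we include.

In this appendix $c,C$ may depend on $f_0$, $f^\star$ and $\Theta$. Let
$$
 H=1+H_0+H_1+H_2\in L^4(f^\star d\mu),\qquad F=H+H_3\in L^2(f^\star d\mu).
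$$
For $\theta\in\bar\Theta$, put $g_\theta=f_\theta/f^\star-1$. By dominated
convergence, $g_\theta$ and its $\theta$-derivatives of order at most two
are centered under $\Ps$.

\begin{lem}\label{lem:indep}
Every linear relation among finitely many of the functions
$\partial_\theta^\beta g_\theta$, with $|\beta|\le2$ and
$\theta\in\bar\Theta$, is a multiple of
$\sum_i\pi_i^\star g_{\theta_i^\star}=0$.
\end{lem}

\begin{proof}
Write the relation as $\sum_\theta P_\theta(\partial_\theta)g_\theta=0$
with polynomials $P_\theta$, and let $\kappa=\sum_\theta P_\theta(0)$.
Multiply by $f^\star$ and take Fourier transforms in the sense of tempered
distributions. The transform of $f_0$ has no zero near the origin, so
$$
 \sum_\theta P_\theta(\mathrm{i}\xi)e^{\mathrm{i}\xi\cdot\theta}
 =\kappa\sum_i\pi_i^\star e^{\mathrm{i}\xi\cdot\theta_i^\star}
$$
for small $\xi$, and by analyticity for all $\xi$. Distinct exponentials
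are linearly independent over the polynomials.
\end{proof}

In particular, $f^\star$ lies outside the closure of $\M_{q^\star-1}$,
which consists of the mixtures with at most $q^\star-1$ atoms in
$\bar\Theta$.

Let $V$ be the span of the functions $g_{\theta_i^\star}$ and the
components of $\nabla g_{\theta_i^\star}$. Let $\Pi$ be the orthogonal
projection onto $V^\perp$ in $L^2(f^\star d\mu)$. Denote by $\Theta_i$ the
closed Voronoi cell of $\theta_i^\star$ in $\bar\Theta$. Let $W$ be the
compact set of triples $w=(i,r,e)$ with $r\ge0$, $|e|=1$ and
$\theta_i^\star+re\in\Theta_i$. Taylor's formula reads
\begin{equation}\label{eq:taylor}
 g_{\theta_i^\star+re}=g_{\theta_i^\star}
 +re\cdot\nabla g_{\theta_i^\star}+r^2R_w,\qquad
 R_w=\int_0^1(1-t)\,e^{\top}\nabla^2g_{\theta_i^\star+tre}\,e\,dt.
\end{equation}
We have $|R_w|\le CH$, and $|R_w-R_{w'}|\le CF|w-w'|$ when $w,w'$ have the
same index $i$.

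By Lemma \ref{lem:indep}, no combination of the $R_w$ with positive
coefficients lies in $V$. Indeed, if a term has $r>0$, the combination
contains some $g_\theta$ with a positive coefficient, where $\theta$ is
not an atom of $f^\star$. If all terms have $r=0$, some Hessian
$\nabla^2g_{\theta_i^\star}$ is paired with a nonzero positive
semidefinite matrix. By compactness,
\begin{equation}\label{eq:pointed}
 \Big\|\sum_{j=0}^{q^\star}\lambda_j\Pi R_{w_j}\Big\|_2
 \ge c\sum_{j=0}^{q^\star}\lambda_j
 \qquad\text{for all }\lambda_j\ge0,\ w_j\in W.
\end{equation}
We may thus define $s_w=\Pi R_w/\|\Pi R_w\|_2$ and $\Sc=\{s_w:w\in W\}$.
These functions are centered. As $V$ has a finite basis dominated by $CH$,
\begin{equation}\label{eq:slip}
 |s_w|\le CH,\qquad|s_w-s_{w'}|\le CF|w-w'|,
\end{equation}
again for $w,w'$ with the same index.

When $\theta=\theta_i^\star+re$ with $r>0$, the function $s_w$ equals
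$s_\theta=\Pi g_\theta/\|\Pi g_\theta\|_2$. By Lemma \ref{lem:indep},
$\Pi g_\theta$ and its $d$ first derivatives are then linearly
independent. So $\theta\mapsto s_\theta$ is a $C^1$ immersion into
$L^2(f^\star d\mu)$ away from the atoms. Fix a small closed ball $B$ in
the interior of $\Theta_1\setminus\{\theta_1^\star\}$ on which
\begin{equation}\label{eq:immersion}
 \|s_\theta-s_{\theta'}\|_2\ge c|\theta-\theta'|,
\end{equation}
and let $\Sc_0=\{s_\theta:\theta\in B\}$. Finally, for $\Sc'\subseteq\Sc$
define
$$
 \Cc(\Sc')=\{v+ts:v\in V,\ t\ge0,\ s\in\Sc'\},\qquad
 \U_q=\{f/f^\star-1:f\in\M_q\}.
$$

\begin{lem}\label{lem:cone}
The following hold.
\begin{enumerate}
\item If $u\in\U_{q^\star+1}\cup\Cc(\Sc)$, then $|u|\le C\|u\|_2H$. If
$f\in\M_{q^\star+1}$, then $\|f/f^\star-1\|_2\le Ch(f,f^\star)$.
\item For each of the pairs
$$
 (\U_{q^\star},V),\quad(V,\U_{q^\star}),\quad
 (\U_{q^\star+1},\Cc(\Sc)),\quad(\Cc(\Sc_0),\U_{q^\star+1}),
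$$
every $u$ of small enough norm in the first set lies within $L^2$-distance
$C\|u\|_2^{3/2}$ of the second set.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\eps=\|u\|_2$. If $u=v+ts\in\Cc(\Sc)$, then
$\eps^2=\|v\|_2^2+t^2$, and $|u|\le C\eps H$ follows.

Let $u=\sum_{j=0}^{q^\star}\pi_jg_{\theta_j}\in\U_{q^\star+1}$. Assign
each $\theta_j$ to a cell $\Theta_{i(j)}$ that contains it, and set
$a_j=\theta_j-\theta_{i(j)}^\star$. By \eqref{eq:taylor},
$$
 u=\sum_i\big(b_ig_{\theta_i^\star}+m_i\cdot\nabla g_{\theta_i^\star}\big)
 +\sum_j\pi_j|a_j|^2R_{w_j},
$$
where $b_i=\sum_{i(j)=i}\pi_j-\pi_i^\star$ and $m_i=\sum_{i(j)=i}\pi_ja_j$.
Applying $\Pi$ and \eqref{eq:pointed} bounds $\sum_j\pi_j|a_j|^2$ by
$C\eps$. The first sum then has norm at most $C\eps$. Since
$\sum_ib_i=0$, Lemma \ref{lem:indep} gives
\begin{equation}\label{eq:coeff}
 \sum_j\pi_j|a_j|^2+\sum_i(|b_i|+|m_i|)\le C\eps.
\end{equation}
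Thus $|u|\le C\eps H$. By H\"older's inequality,
$\eps^3\le\|u\|_1\|u\|_4^2\le C\eps^2\|u\|_1$, and
$\|u\|_1\le2h(f,f^\star)$. This proves (1).

For small $\eps$, each cell receives mass at least $\pi_i^\star/2$. So
exactly one cell, say $\Theta_i$, receives two indices. Label them $0,1$
with $\pi_0\le\pi_1$. Then $\pi_j\ge c$ for $j\ge1$, and \eqref{eq:coeff}
gives
$$
 |a_j|\le C\eps\ \ (j\ge2),\qquad
 a_1=-\frac{\pi_0}{\pi_1}a_0+O(\eps),\qquad
 |a_1|+\pi_0|a_0|\le C\sqrt\eps.
$$
With $\lambda=\pi_0^2/\pi_1$, it follows that
$$
 \pi_1a_1a_1^\top=\lambda a_0a_0^\top+O(\eps^{3/2}),\qquad
 \lambda|a_0|^3\le C(\pi_0|a_0|^2)^{3/2}\le C\eps^{3/2}.
$$
For $j=0,1$, the function $|a_j|^2R_{w_j}$ differs from
$\frac12a_j^\top\nabla^2g_{\theta_i^\star}a_j$ by $O(|a_j|^3)$ in $L^2$.
Hence
$$
 \sum_j\pi_j|a_j|^2R_{w_j}=(\pi_0+\lambda)|a_0|^2R_{w_0}+O(\eps^{3/2})
$$
in $L^2$, and $u$ is within $C\eps^{3/2}$ of $\Cc(\Sc)$. If
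$u\in\U_{q^\star}$, we can take one weight to be zero. That weight is
necessarily $\pi_0$, so $u$ is within $C\eps^{3/2}$ of $V$.

Conversely, an element $u=v+ts_\theta$ of $\Cc(\Sc_0)$ can be written as
$$
 u=\pi_0g_\theta+\sum_i\big(b_ig_{\theta_i^\star}
 +m_i\cdot\nabla g_{\theta_i^\star}\big),\qquad
 \pi_0=t/\|\Pi g_\theta\|_2,
$$
with all coefficients $O(\eps)$. Adding a multiple of
$\sum_i\pi_i^\star g_{\theta_i^\star}=0$, we arrange that
$\sum_ib_i=-\pi_0$. Consider the mixture $f$ with weight $\pi_0$ at
$\theta$ and weights $\pi_i^\star+b_i$ at $\theta_i^\star+m_i/\pi_i^\star$.
As $\Theta$ is open, $f\in\M_{q^\star+1}$ for small $\eps$, and
$f\in\M_{q^\star}$ if $t=0$. Taylor's formula gives
$\|f/f^\star-1-u\|_2\le C\eps^2$.
\end{proof}

We now expand the likelihood. Set $r_n=n^{-1/2}(\log n)^2$ and
$$
 \mathcal{W}_n=\{u\in\U_{q^\star+1}\cup\Cc(\Sc):\|u\|_2\le r_n\},\qquad
 Q_n(u)=\sum_{k=1}^nu(X_k)-\frac n2\|u\|_2^2.
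$$

\begin{lem}\label{lem:expand}
Almost surely, uniformly in $u,u'\in\mathcal{W}_n$,
\begin{gather}
 \Big|\sum_{k=1}^n(u-u')(X_k)\Big|
 \le C\sqrt{n\log n}\,\|u-u'\|_2+o(1),\label{eq:modulus}\\
 \sum_{k=1}^n\log|1+u(X_k)|=Q_n(u)+o(1).\label{eq:quad}
\end{gather}
\end{lem}

\begin{proof}
The elements of $\mathcal{W}_n$ are parametrized by finitely many bounded
subsets of Euclidean spaces, with pointwise Lipschitz constant $CF$. So
there is a subset of $\mathcal{W}_n$ of size at most $n^C$ that
approximates each element pointwise to within $n^{-2}F$. By the strong law
for $F^2$, passing to this subset changes $\sum_ku(X_k)$,
$\sum_ku(X_k)^2$ and $n\|u\|_2^2$ by $o(1)$.

As $H\in L^4$, a.s.\ $\max_{k\le n}H(X_k)\le n^{1/4}$ for large $n$. We
may therefore multiply each function by $\one_{H\le n^{1/4}}$. By Lemma
\ref{lem:cone}(1), the truncated $u$ is bounded by $Cr_nn^{1/4}$.
Truncation changes $n\Es u(X_1)$ by $O(r_nn^{1/4})$ and $n\Es u(X_1)^2$ by
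$O(r_n^2n^{1/2})$, and both tend to zero.

Apply Bernstein's inequality, with a union bound over all pairs in the
finite subset, and then the Borel--Cantelli lemma. For the differences
$u-u'$ this gives \eqref{eq:modulus}, because $r_nn^{1/4}\log n\to0$. For
the squares, whose variances are at most $Cr_n^4$, it gives
$$
 \Big|\sum_{k=1}^nu(X_k)^2-n\|u\|_2^2\Big|
 \le Cr_n^2\sqrt n\log n+o(1)=o(1).
$$
Finally, $\sum_k|u(X_k)|^3\le Cr_n^3\sum_kH(X_k)^3\to0$ uniformly on
$\mathcal{W}_n$. Expanding the logarithm proves \eqref{eq:quad}.
\end{proof}

The auxiliary models are defined, for $\Sc'\subseteq\Sc$, by
$$
 \A(\Sc')=\{f^\star\phi_{t,s}^2:0\le t\le t_0,\ s\in\Sc'\},\qquad
 \phi_{t,s}=\frac{|1+ts|}{\sqrt{1+t^2}}.
$$
Their elements are probability densities, as each $s$ is centered and has
norm one.

\begin{lem}\label{lem:aux}
For small enough $t_0>0$, we have $\|\phi_{t,s}-1\|_2\ge t/4$, the class
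$\A(\Sc)$ is of type $(K,d+1)$ for some $K$, and $\A(\Sc_0)$ contains
$(d+1)$-cubes.
\end{lem}

\begin{proof}
By \eqref{eq:slip},
\begin{equation}\label{eq:philip}
 |\phi_{t,s}-\phi_{t',s'}|\le CH|t-t'|+t|s-s'|.
\end{equation}
In particular $\|\phi_{t,s}-1\|_4\le Ct$.

For a bound in the other direction, let $u=ts$ and $u'=t's'$, and suppose
that $|u-u'|\le C'F\|u-u'\|_2$ for some constant $C'$. We have
$$
 \sqrt{1+t^2}\,(\phi_{t,s}-\phi_{t',s'})
 =|1+u|-|1+u'|+\big(\sqrt{1+t'^2}-\sqrt{1+t^2}\big)\phi_{t',s'}.
$$
The last term has norm at most $t_0|t-t'|\le t_0\|u-u'\|_2$. On the set
$\{Ct_0H\le1\}$, we have $|1+u|-|1+u'|=u-u'$. Hence, once $t_0$ is small
enough in terms of $C'$,
\begin{equation}\label{eq:philow}
 \|\phi_{t,s}-\phi_{t',s'}\|_2
 \ge\frac{1-C'\|F\one_{Ct_0H>1}\|_2-t_0}{\sqrt2}\,\|u-u'\|_2
 \ge\frac{\|u-u'\|_2}4.
\end{equation}

The supposition holds when $t'=0$, which gives the first claim. The
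Hellinger ball of radius $\eps$ thus involves only $t\le4\eps$. Cover this
range by $O(\eps/\delta)$ intervals of length $c\delta$, and cover $W$ by
$O((\eps/\delta)^d)$ sets of diameter $c\delta/\eps$, each with a single
index $i$. By \eqref{eq:slip} and \eqref{eq:philip}, each product of two
such sets yields a bracket of width $\delta$. This proves the second
claim.

If $t,t'\in[\tau,2\tau]$ and $\theta,\theta'\in B$, then by
\eqref{eq:immersion}
$$
 \|ts_\theta-t's_{\theta'}\|_2^2
 =(t-t')^2+tt'\|s_\theta-s_{\theta'}\|_2^2
 \ge c\,(|t-t'|+\tau|\theta-\theta'|)^2.
$$
By \eqref{eq:slip}, the supposition holds for these pairs too, with $C'$
independent of $\tau$. Take $\tau=c\eps$, and map $[0,1]^{d+1}$ affinely
onto the product of $[\tau,2\tau]$ and a fixed cube in $B$. By
\eqref{eq:philow}, this gives the required cubes, with $\alpha=2$.
\end{proof}

\begin{prop}\label{prop:sandwich}
Almost surely,
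$$
 \Lambda_n(\A(\Sc_0))-o(1)\le\Delta_n(q^\star+1)
 \le\Lambda_n(\A(\Sc))+o(1).
$$
\end{prop}

\begin{proof}
Each of the classes $\M_{q^\star}$, $\M_{q^\star+1}$, $\A(\Sc_0)$ and
$\A(\Sc)$ contains $f^\star$ and is of some type $(K,p)$. Apply
\eqref{eq:far} with $\rho=n^{-1/2}\log n$. Almost surely, for large $n$,
the likelihood suprema over these classes may be restricted to
$h(f,f^\star)\le n^{-1/2}\log n$. By Lemmas \ref{lem:cone}(1) and
\ref{lem:aux}, they may then be restricted to
$\|f/f^\star-1\|_2\le r_n/2$ for the mixtures, and to $t\le r_n/2$ for the
auxiliary models.

Use \eqref{eq:modulus} with $u'=0$ and $\|u\|_2=r_n$. By homogeneity,
$$
 Q_n(u)\le C\sqrt{n\log n}\,\|u\|_2-\frac n2\|u\|_2^2
 \qquad\text{for all }u\in\Cc(\Sc).
$$
So the supremum of $Q_n$ over any subcone of $\Cc(\Sc)$ may also be
restricted to $\|u\|_2\le r_n/2$. Moreover, if $u,u'\in\mathcal{W}_n$ and
$\|u-u'\|_2\le Cr_n^{3/2}$, then \eqref{eq:modulus} gives
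$$
 |Q_n(u)-Q_n(u')|\le C\sqrt{n\log n}\,r_n^{3/2}+Cnr_n^{5/2}+o(1)=o(1).
$$
Combining these facts with \eqref{eq:quad} and Lemma \ref{lem:cone}(2), we
obtain
\begin{gather*}
 \Lambda_n(\M_{q^\star})=\sup_VQ_n+o(1),\\
 \sup_{\Cc(\Sc_0)}Q_n-o(1)\le\Lambda_n(\M_{q^\star+1})
 \le\sup_{\Cc(\Sc)}Q_n+o(1).
\end{gather*}
Let $\Sc'$ be $\Sc_0$ or $\Sc$. As $\Sc$ is orthogonal to $V$,
$$
 \sup_{\Cc(\Sc')}Q_n-\sup_VQ_n=\sup_{t\ge0,\,s\in\Sc'}Q_n(ts).
$$
On the other hand, \eqref{eq:quad} shows that uniformly in $t\le r_n/2$
and $s\in\Sc$,
$$
 \log L_n(f^\star\phi_{t,s}^2)=2Q_n(ts)-nt^2+o(1)=Q_n(2ts)+o(1).
$$
Hence $\Lambda_n(\A(\Sc'))=\sup_{t\ge0,\,s\in\Sc'}Q_n(ts)+o(1)$, and the
result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Suppose first that \eqref{eq:mixseries} diverges. By Lemma \ref{lem:aux},
Theorem \ref{thm:lower}(2) applies to $\A(\Sc_0)$ with $p=d+1$.
Proposition \ref{prop:sandwich} then shows that a.s.\
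$\Delta_n(q^\star+1)>\omega(n)$ infinitely often. At these times
$\hat q_n\ne q^\star$.

Suppose now that \eqref{eq:mixseries} converges. Theorem
\ref{thm:lower}(1) for $\A(\Sc)$ and Proposition \ref{prop:sandwich} give
$\Delta_n(q^\star+1)<\omega(n)$ eventually. The $n$th partial sum of
\eqref{eq:mixseries} is at least
$\omega(1)^{(d+1)/2}e^{-\omega(n)}\log n$, so $\omega(n)\ge\log\log n-C$.
Apply Corollary \ref{cor:main} with $\gamma=\frac14$, using Theorem
\ref{thm:geo}. Almost surely, for large $n$ and all $q\ge q^\star+2$,
$$
 \Delta_n(q)\le\tfrac54\log\log n+Cq
 <\tfrac32\,\omega(n)+\tfrac14(q-q^\star)\,\omega(n)
 \le(q-q^\star)\,\omega(n).
$$
The orders $q<q^\star$ are excluded by \eqref{eq:under}, as
$\omega(n)=o(n)$.
\end{proof}

\end{document}
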